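# Global Optima of Tropical Linearly Factorized Programming: A Classification of Objective Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In tropical arithmetic, sums are maxima and products are ordinary sums. Tropical linearly factorized programming, introduced by Nishida, minimizes a product of tropical linear forms divided by a monomial over a tropical polyhedral cone. It is NP-hard in general. We ask which objective functions cause this hardness. The answer depends on one integer, the largest number $\kappa$ of positive entries in a gradient of the objective. For a fixed objective that is bounded below, the problem is solvable in polynomial time if $\kappa\le1$ and NP-hard otherwise. In the second case, the excess over the unconstrained minimum can be approximated within $1+\varepsilon$ in time $\varepsilon^{-(\kappa-1)}$ times a polynomial. Under the Strong Exponential Time Hypothesis, this exponent is optimal for every such objective.

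The algorithms also work when the objective is part of the input, and even for integral L-convex functions given by an oracle. They include a polynomial-time $\kappa$-approximation. They rest on a polymatroid, attached to an L-convex function at each point, whose marginal values have tropically convex sublevel sets.

## 1 Introduction

The tropical semiring $\mathbb R_{\max}=\mathbb R\cup\{-\infty\}$ has the operations $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$. The solutions of a system $A^+\otimes x\ge A^-\otimes x$ form a tropical cone, and finding one amounts to solving a mean-payoff game [1]. Nishida [16] proposed *tropical linearly factorized programming* (TLFacP), which in ordinary notation reads

$$
\begin{aligned}
&\text{minimize} && f(x)=\sum_{k=1}^p\mu_k^+\max_j\,(c_{k,j}+x_j)-\sum_{j=1}^n\mu_j^-x_j,\\
&\text{subject to} && A^+\otimes x\ge A^-\otimes x .
\end{aligned}\tag{1}
$$

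Here $A^\pm\in\mathbb R_{\max}^{m\times n}$, $C=(c_{k,j})\in\mathbb R_{\max}^{p\times n}$, and $\mu^+,\mu^-$ are nonnegative integer vectors with the same sum $D$. The function $f$ is L-convex, and its unconstrained minimum $\tau$ is the value of a transportation problem.

Nishida proved that TLFacP is NP-hard, using objectives with an unbounded number of factors, and gave a descent method for finding a local optimum. Local optima can be arbitrarily poor. For example, minimize $(x_1\oplus0)\otimes(x_2\oplus0)$ subject to $\max(x_1-1,x_2-K)\ge0$, where $K>1$. The optimal value is $1$, but $(0,K)$ is a local optimum of value $K$.

This leaves a natural question. *For which objectives is global optimization hard, and how closely can the global optimum then be approached?*

### 1.1 Our Results

Suppose that $\tau$ is finite, as it is whenever all entries of $C$ are finite. We call $e(x)=f(x)-\tau$ the *excess* and write $\Delta$ for its minimum over the feasible set. A feasible $x$ is *$r$-approximate* if $e(x)\le r\Delta$. If $f\ge0$ and $r\ge1$, such a point also approximates the optimal value of $f$ within the factor $r$.

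The *index* $\kappa$ of $f$ is the largest number of positive entries in a gradient of $f$. For (1), it is at most $\min(p,n-1)$. We prove the following.

1. **Algorithms (Theorem 4.2).** A $\kappa$-approximate solution can be found in polynomial time. A $(1+\varepsilon)$-approximate solution can be found in time $\binom n\kappa(9/\varepsilon)^{\kappa-1}$ times a polynomial, where $\kappa$ may be replaced by any known upper bound. In particular, TLFacP with a bounded number of factors has a fully polynomial-time approximation scheme, with coefficients and exponents written in binary.

2. **Classification (Theorem 5.2).** Fix any one objective and let the constraints vary, allowing variables that do not occur in the objective. The problem is polynomial if $\kappa\le1$. If $\kappa\ge2$, it is NP-hard, and the exponent $\kappa-1$ cannot be lowered under the Strong Exponential Time Hypothesis (SETH). The three-variable objective that serves as the running example of [16] is already hard.

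3. **Oracle bounds (Theorem 5.5).** Both results hold for general integral L-convex functions. When these are given by an evaluation oracle, the factor $n^\kappa$ is necessary, and polynomial-time algorithms cannot achieve ratio $o(\kappa)$.

### 1.2 Related Works

Exact methods are known for tropical linear [4] and linear-fractional [7] objectives, whose sublevel sets are tropically convex. For (1), we know of no earlier approximation guarantee and no hardness result for a bounded number of factors. Bodirsky and Mamino [3] showed that max-closed semilinear constraints become NP-hard when any relation that is not max-closed is added. Their reduction uses the new relation many times, whereas an objective can be used only once.

In ordinary algebra, minimizing a product of two linear forms over a polytope is NP-hard [13], and products of boundedly many positive forms admit approximation schemes [14]. Our results include the tropical counterparts. Enumerating budgets is a standard device in such schemes. The new point is the decomposition to which we apply it, which does not refer to the factors. Its proof uses lattice exchange arguments in the style of Topkis [18].

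We borrow three further ideas. Our running times rely on the recent polynomial-time algorithm for approximate fixed points of nonexpansive maps. We use the version of Lu, Xiao and Fang [12], which adapts a search procedure of OpenAI; see [6] for its history. The folding step in Section 5 is a form of the recursion that Allamigeon, Benchimol, Gaubert and Joswig [2] used to build tropical central paths with exponentially many segments. The oracle bound adapts the hidden-set functions of Svitkina and Fleischer [17].

### 1.3 Organization

Section 2 fixes the setting and collects two computational tools. Section 3 studies the index and the polymatroid behind it. Section 4 gives the algorithms, and Section 5 gives the lower bounds. Section 6 concludes.

## 2 Preliminaries on L-convexity and Tropical Cones

We write $[n]=\{1,\dots,n\}$ and $\mathbf 1=(1,\dots,1)$, and $\chi_J$ is the indicator vector of $J$. The entrywise maximum and minimum of two vectors are $x\oplus y$ and $x\oplus'y$. A *tropical cone* is a subset of $\mathbb R^n$ closed under $\oplus$ and under adding multiples of $\mathbf 1$.

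We consider finite solutions and assume that
$$S=\{x\in\mathbb R^n: A^+\otimes x\ge A^-\otimes x\}$$
is nonempty. The finite entries of $A^\pm=(a^\pm_{i,j})$ are integers of absolute value at most $M$.

### 2.1 L-convex Objective Functions

An *alcove* is the closure of a full-dimensional region of the arrangement of hyperplanes $x_i-x_j=c$, where $i\ne j$ and $c\in\mathbb Z$. We call $f:\mathbb R^n\to\mathbb R$ *admissible*, with positive integer bounds $M$ and $D$, if the following hold.

- **(L1)** $f(x+\alpha\mathbf 1)=f(x)$ and $f(x)+f(y)\ge f(x\oplus y)+f(x\oplus'y)$ for all $x,y,\alpha$.
- **(L2)** $f$ is affine on every alcove. It is a maximum of functions $a\cdot x+b$ with $a\in\mathbb Z^n$, $b\in\mathbb Z$, $\|a\|_1\le2D$ and $|b|\le MD$.
- **(L3)** $\tau=\inf f$ is finite.

These are integral polyhedral L-convex functions [15]. For integer data, the objective of (1) satisfies (L1) by [16, Corollary 3.2]. It satisfies (L2) because the maximizing index in each factor is constant on the interior of an alcove. Condition (L3) says that the associated transportation problem is feasible.

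Our algorithms access $f$ only by evaluating it. "Polynomial" means polynomial in $m$, $n$, $\log M$ and $\log D$, and in $\log(1/\varepsilon)$ when an accuracy $\varepsilon$ is given.

The affine piece of $f$ on an alcove containing a given point is determined by $n+1$ evaluations. Hence the epigraph of $f$ has a separation oracle, and $f$ can be minimized over an explicit rational polyhedron in polynomial time [8, Theorem 6.4.9]. For (1), this is just a linear program.

Choosing a maximizing term in each row of $A^+$ writes $S$ as a finite union of polyhedra defined by difference inequalities. Thus $f$ attains its minimum on $S$. By (L1) and the usual size bounds for linear programs, we can compute an integer $R$ of polynomial bit length such that some optimum $x^*$ lies in $[0,R]^n$. Since $f$ is $2D$-Lipschitz in the maximum norm,
$$\Delta=e(x^*)\le\bar\Delta:=e(0)+2DR .$$

**Lemma 2.1.** Let $\eta\ge0$ with $m\eta<1$, and suppose that $A^-\otimes x\le(A^+\otimes x)+\eta\mathbf 1$. Then there is $x'\in S\cap\mathbb Z^n$ with $e(x')\le e(x)/(1-m\eta)$. If $x$ is rational, $x'$ can be computed in polynomial time.

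*Proof.* For $\theta\in[0,1)$, put $x^\theta=\lfloor x+\theta\mathbf 1\rfloor$. These vectors take at most $n+1$ values, and their average over $\theta$ is $x$. Rounding preserves every inequality $x_i-x_j\le c$ with $c\in\mathbb Z$, so they all lie in any alcove containing $x$. Therefore $\int_0^1e(x^\theta)\,d\theta=e(x)$.

We have $(A^\pm\otimes x^\theta)_i=\lfloor(A^\pm\otimes x)_i+\theta\rfloor$. Hence row $i$ is violated only for $\theta$ in a set of measure at most $\eta$, and $x^\theta\in S$ on a set of measure at least $1-m\eta$. Since $e\ge0$, the best feasible $x^\theta$ satisfies the bound. ∎

Applying the lemma with $\eta=0$, with and without the constraints, shows that $\tau$ and $\Delta$ are integers.

### 2.2 Sub-fixed Points

**Theorem 2.2** ([12, Lemma 4]). Let $G:[-1,1]^n\to[-1,1]^n$ be nonexpansive in the maximum norm, and suppose an oracle evaluates $G$ at dyadic points to any requested accuracy. Then a dyadic $x$ with $\|G(x)-x\|_\infty\le2^{-q}$ can be found in time polynomial in $n$ and $q$.

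A map $T:\mathbb R^n\to\mathbb R^n$ is *topical* if it preserves order and satisfies $T(x+\alpha\mathbf 1)=T(x)+\alpha\mathbf 1$. Such a map is nonexpansive in the maximum norm.

**Lemma 2.3.** Let $T$ be a topical map computable in polynomial time, and let $0<\eta\le1$. In time polynomial in $n$, $\log R$ and $\log(1/\eta)$, we can compute a vector $x$ with the following property. If some $y\in[0,R]^n$ satisfies $y\le T(y)$, then $x\le T(x)+\eta\mathbf 1$.

*Proof.* Put $\delta=\eta/3$ and
$$G_j(x)=\max\bigl(0,\min(R+1,\,T_j(x)+2\delta)\bigr).$$
After rescaling the cube, Theorem 2.2 gives $x\in[0,R+1]^n$ with $\|G(x)-x\|_\infty\le\delta$.

Suppose that $y$ exists, and let $\alpha=\min_i(x_i-y_i)$ be attained at $j$. Then $T_j(x)\ge T_j(y)+\alpha\ge x_j$, so
$$x_j+\delta\ge G_j(x)\ge\min(R+1,\,x_j+2\delta).$$
This forces $x_j\ge R+1-\delta$, and hence $\alpha\ge1-\delta$. For every $i$, we obtain $x_i\ge1-\delta$ and $G_i(x)\ge1-2\delta>0$. The truncation at zero is therefore inactive, and $x_i\le G_i(x)+\delta\le T_i(x)+3\delta$. ∎

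## 3 Basic Results on the Index

### 3.1 Definition and Examples

**Definition 3.1.** The *index* $\kappa=\kappa(f)$ is the maximum number of positive entries of $\nabla f(x)$, taken over the points $x$ at which $f$ is differentiable.

By (L1), the entries of a gradient sum to zero, so $\kappa\le n-1$. Every gradient in (1) has the form $\sum_k\mu_k^+\chi_{\{\sigma(k)\}}-\mu^-$ for some $\sigma:[p]\to[n]$, so in that case $\kappa\le p$ as well.

**Example 3.2.**

(a) The objective of [16, Example 5.5] is given by
$$C=\begin{pmatrix}2&0&0\\1&2&0\\0&0&7\end{pmatrix},\qquad\mu^+=(1,1,2),\qquad\mu^-=(1,2,1).$$
Its gradient at $(3,0,0)$ is $(1,-2,1)$, so its index is $2$.

(b) The tropical distance $\max_j(x_j-v_j)-\min_j(x_j-v_j)$ to a point $v\in\mathbb Z^n$ is admissible, with gradients $\chi_{\{i\}}-\chi_{\{j\}}$. A sum of distances to $p$ sites therefore has index at most $p$. Our results thus cover the tropical Fermat–Weber problem [10] under tropical linear constraints. Its asymmetric version [5] is an instance of (1), up to an additive constant.

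### 3.2 A Polymatroid at Every Point

For $x\in\mathbb R^n$ and $P\subset[n]$, define
$$\rho_x(P)=\min\{e(\xi):\ \xi\le x,\ \ \xi_j=x_j\text{ for all }j\in P\}.$$
This is the excess that remains when we may lower the entries outside $P$ at will. The minimum is attained because $e$ is polyhedral and bounded below. For $j\notin P$, define the *marginal value*
$$g_j(P,x)=\rho_x(P\cup\{j\})-\rho_x(P).$$

**Theorem 3.3.** Let $f$ be admissible.

1. The set function $\rho_x$ is nondecreasing and submodular, with $\rho_x(\emptyset)=0$ and $\rho_x([n])=e(x)$.
2. For each $x$, there is $Q\subset[n]$ with $|Q|\le\kappa$ and $\rho_x(Q)=e(x)$.
3. The function $g_j(P,\cdot)$ is $4D$-Lipschitz in the maximum norm, invariant under adding multiples of $\mathbf 1$, and nonincreasing in each $x_i$ with $i\ne j$. Its sublevel sets are tropical cones.

*Proof.* Monotonicity and the value at $[n]$ follow from the definition. A minimizer of $f$ can be translated along $\mathbf 1$ until it lies below $x$, so $\rho_x(\emptyset)=0$. Let $\xi$ and $\zeta$ attain $\rho_x(P)$ and $\rho_x(P')$. Then $\xi\oplus\zeta$ is a candidate for $\rho_x(P\cup P')$, and $\xi\oplus'\zeta$ is a candidate for $\rho_x(P\cap P')$. Now (L1) gives submodularity, which proves Property 1.

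Let $a$ be the gradient of $f$ on an alcove containing $x$, and put $Q=\{j:a_j>0\}$. If $\xi\le x$ agrees with $x$ on $Q$, convexity gives
$$f(\xi)\ge f(x)+a\cdot(\xi-x)\ge f(x).$$
This proves Property 2.

The value $\rho_x(P)$ is the minimum of $e(x-v)$ over the vectors $v\ge0$ that vanish on $P$. As a function of $x$, it is therefore $2D$-Lipschitz and invariant along $\mathbf 1$. This gives the first two claims of Property 3.

Next, let $y\ge x$ with $y_j=x_j$. Let $\xi$ attain $\rho_x(P\cup\{j\})$, and let $\zeta$ attain $\rho_y(P)$. The vector $\xi\oplus\zeta$ lies below $y$ and agrees with $y$ on $P\cup\{j\}$. The vector $\xi\oplus'\zeta$ lies below $x$ and agrees with $x$ on $P$. By (L1),
$$\rho_y(P\cup\{j\})+\rho_x(P)\le\rho_x(P\cup\{j\})+\rho_y(P),$$
that is, $g_j(P,y)\le g_j(P,x)$.

Finally, if $x_j\ge x'_j$, we may take $y=x\oplus x'$ to get $g_j(P,x\oplus x')\le g_j(P,x)$. Hence the sublevel sets are closed under $\oplus$. ∎

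By telescoping, the excess is a sum of $n$ nonnegative functions with tropically convex sublevel sets. At any given point, a suitable order of the variables makes all but the first $\kappa$ of them vanish.

**Corollary 3.4.** All sublevel sets of $f$ are tropical cones if and only if $\kappa\le1$.

*Proof.* If $\kappa\le1$, then $e(x)=\max_jg_j(\emptyset,x)$, and Property 3 applies. Otherwise, some gradient $\nabla f(x)$ has positive entries at two indices $i\ne j$. For small $\delta>0$, the points $x-\delta\chi_{\{i\}}$ and $x-\delta\chi_{\{j\}}$ both have smaller value than their tropical sum $x$. ∎

## 4 Finding Near-Optimal Solutions

### 4.1 Covering Sublevel Sets by Tropical Cones

A *plan* $\pi$ consists of distinct indices $j_1,\dots,j_\beta$, where $0\le\beta\le n$, and nonnegative rational budgets $b_0,b_1,\dots,b_\beta$. Its *cost* is
$$r(\pi)=b_1+\dots+b_\beta+\kappa b_0 .$$
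Put $P_l=\{j_1,\dots,j_l\}$, with $P_0=\emptyset$. For $t\ge0$, let $K(\pi,t)$ be the set of all $x$ satisfying
$$
g_{j_l}(P_{l-1},x)\le b_lt\quad(l\in[\beta]),\qquad g_j(P_\beta,x)\le b_0t\quad(j\notin P_\beta).\tag{2}
$$
By Theorem 3.3, this set is a tropical cone.

**Theorem 4.1.** If $x$ satisfies each inequality of (2) up to an additive error $\omega\ge0$, then $e(x)\le r(\pi)t+n\omega$. Moreover, in each of the following cases there is an explicit family $\Pi$ of plans of a common cost $r$ such that, for all $t\ge0$,
$$\{x:e(x)\le t\}\ \subset\ \bigcup_{\pi\in\Pi}K(\pi,t)\ \subset\ \{x:e(x)\le rt\}.\tag{3}$$

1. $r=\kappa$ and $|\Pi|=1$.
2. $r\le1+\varepsilon$ and $|\Pi|\le\binom n\beta(9/\varepsilon)^{\beta-1}$, for any $0<\varepsilon\le1$ and any integer $\beta$ with $\max(\kappa,1)\le\beta\le n$.
3. $r=2+\kappa/(\beta+1)$ and $|\Pi|\le(8n)^\beta$, for any $\beta\in[n]$.

*Proof.* Take $Q$ as in Theorem 3.3. By monotonicity and submodularity,
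$$e(x)=\rho_x(P_\beta\cup Q)\le\sum_{l=1}^\beta g_{j_l}(P_{l-1},x)+\sum_{j\in Q\setminus P_\beta}g_j(P_\beta,x).$$
The second sum has at most $\kappa$ terms, and there are at most $n$ terms in all. This proves the first assertion and the right inclusion in (3).

For the left inclusion, let $e(x)\le t$. If $t=0$, all marginal values at $x$ vanish and any plan works. We therefore assume $t>0$.

*Case 1.* Take $\beta=0$ and $b_0=1$. Then $g_j(\emptyset,x)\le e(x)\le t$ for all $j$.

*Case 2.* Put $h=\lceil\beta/\varepsilon\rceil$. Take all plans with $j_1<\dots<j_\beta$, with $b_0=0$, and with $b_1,\dots,b_\beta\in\frac1h\mathbb Z$ summing to $1+\beta/h$. The number of budget vectors is
$$\binom{h+2\beta-1}{\beta-1}\le\frac{(3\beta/\varepsilon)^{\beta-1}}{(\beta-1)!}\le(9/\varepsilon)^{\beta-1}.$$
Choose the indices so that $P_\beta\supset Q$. Then $g_j(P_\beta,x)=0$ for $j\notin P_\beta$. The numbers $t_l=g_{j_l}(P_{l-1},x)$ sum to at most $t$, so the numbers $\lceil ht_l/t\rceil/h$ sum to at most $1+\beta/h$. After increasing one of them if necessary, they are the budgets of a plan with $x\in K(\pi,t)$.

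*Case 3.* Take all ordered choices of $\beta$ indices, with $b_0=1/(\beta+1)$ and with $b_1,\dots,b_\beta\in\frac1\beta\mathbb Z$ summing to $2$. There are at most $n^\beta\binom{3\beta-1}{\beta-1}\le(8n)^\beta$ such plans. Choose $j_l$ greedily to maximize $t_l=g_{j_l}(P_{l-1},x)$, and round as in Case 2 with $h=\beta$. For $j\notin P_\beta$, submodularity and the greedy choice give $g_j(P_\beta,x)\le t_l$ for every $l$. Hence
$$(\beta+1)\,g_j(P_\beta,x)\le t_1+\dots+t_\beta+g_j(P_\beta,x)=\rho_x(P_\beta\cup\{j\})\le t .$$
Thus $x\in K(\pi,t)$. ∎

### 4.2 The Algorithm

It remains to search each cone $S\cap K(\pi,t)$. System (2) has exactly one inequality for each $j\in[n]$. Write it as $\gamma_j(x)\le0$, where $\gamma_j$ is a marginal value of $j$ minus a constant, and define
$$
T_j^{\pi,t}(x)=\min\Bigl(x_j-\frac{\gamma_j(x)}{4D},\ \ \min_{i:\,a^-_{i,j}\ne-\infty}\bigl((A^+\otimes x)_i-a^-_{i,j}\bigr)\Bigr).
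$$
An empty minimum is ignored. All remaining terms are finite because $S\neq\emptyset$.

By Property 3 of Theorem 3.3, the first term is nondecreasing in each $x_i$ with $i\ne j$. The Lipschitz bound makes it nondecreasing in $x_j$ too. Hence $T^{\pi,t}$ is topical. It can be evaluated exactly in polynomial time by Section 2.1, and
$$x\le T^{\pi,t}(x)\iff x\in S\cap K(\pi,t).$$

Fix a family $\Pi$ and a tolerance $\eta$. The procedure $\mathrm{Test}(t)$ applies Lemma 2.3 to $T^{\pi,t}$ for every $\pi\in\Pi$. It *succeeds* if one of the outputs satisfies $x\le T^{\pi,t}(x)+\eta\mathbf 1$, and it then returns that output.

**Algorithm 1.**

1. Set $t^-=-1$ and $t^+=\bar\Delta$. Let $x$ be the output of $\mathrm{Test}(t^+)$.
2. While $t^+-t^->1$, run $\mathrm{Test}(t)$ for $t=\lfloor(t^-+t^+)/2\rfloor$. If it succeeds, set $t^+=t$ and replace $x$ by its output. Otherwise set $t^-=t$.
3. Round $x$ by Lemma 2.1 and return the result.

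**Theorem 4.2.** Let $f$ be admissible with index $\kappa$. Algorithm 1 finds an integer solution that is

1. $\kappa$-approximate, in polynomial time;
2. $(1+\varepsilon)$-approximate, in time $\binom n\beta(9/\varepsilon)^{\beta-1}$ times a polynomial, given $0<\varepsilon\le1$ and $\max(\kappa,1)\le\beta\le n$;
3. $(2+\kappa/(\beta+1))$-approximate, in time $(8n)^\beta$ times a polynomial, given $\beta\in[n]$.

The polynomials do not depend on $\kappa$ or $\beta$. In the first and third cases, $\kappa$ need not be known.

*Proof.* Use the corresponding family of Theorem 4.1. Its cost $r$ is at most $n+2$ and lies in $\frac1h\mathbb Z$, where $h$ is $1$, $\lceil\beta/\varepsilon\rceil$ or $\beta+1$, respectively. Choose $\eta\in(0,1]$ of polynomial bit length so that $m\eta<1$ and
$$\frac{z+4nD\eta}{1-m\eta}<z+\frac1h\qquad\text{for all }0\le z\le(n+2)\bar\Delta .\tag{4}$$

If $t\ge\Delta$, then $x^*\in S\cap K(\pi,t)$ for some $\pi$ by (3), so $\mathrm{Test}(t)$ succeeds by Lemma 2.3. Thus step 1 is valid, and $t^-<\Delta$ holds throughout. At termination, $t^+=t^-+1\le\Delta$.

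The final $x$ violates the rows defining $S$ by at most $\eta$. For some plan, it violates (2) with $t=t^+$ by at most $4D\eta$. Theorem 4.1 gives $e(x)\le rt^++4nD\eta$. By Lemma 2.1 and (4), the returned point $x'$ is feasible and satisfies $e(x')<rt^++1/h$. Both $e(x')$ and $rt^+$ lie in $\frac1h\mathbb Z$, so $e(x')\le rt^+\le r\Delta$.

There are $O(\log(\bar\Delta+2))$ tests, and each takes $|\Pi|$ times polynomial time. ∎

**Remark 4.3.** Since $\Delta$ is an integer, the second algorithm is exact once $\varepsilon\Delta<1$. The first algorithm supplies an upper bound on $\Delta$ that is at most $\kappa\Delta$. For bounded index, a global optimum can therefore be found in time polynomial in the input length and $\Delta$.

## 5 Lower Bounds

### 5.1 Fixed Objective Functions

A *min-max circuit* is an acyclic circuit with gates $\max(v',v'')$, $\min(v',v'')$ and $v'+c$, where $c$ is rational. The function $\Gamma$ it computes preserves order and is nonexpansive in the maximum norm.

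A constraint $y\le\Gamma(\xi)$ can be written as a tropical linear system. Introduce a variable $v$ for each gate. According to the type of the gate, impose $v\le v'\oplus v''$, or both $v\le v'$ and $v\le v''$, or $v\le c\otimes v'$. Finally, bound $y$ by the variable of the output gate. By induction, each variable is at most the true value of its gate, and the true values satisfy the gate inequalities.

Small circuits of this kind approximate ordinary averages.

**Lemma 5.1.** Given a rational probability vector $\omega\in\mathbb Q^k$ and $0<\eta\le1$, we can construct a min-max circuit $\Gamma$ such that
$$|\Gamma(\xi)-\omega\cdot\xi|\le\eta\qquad\text{whenever }\max_i\xi_i-\min_i\xi_i\le1 .$$
The time is polynomial in the size of $\omega$ and in $\log(1/\eta)$.

*Proof.* Consider the *fold*
$$(v,v')\longmapsto\bigl(\max(v,v')-c,\ \min(v,v')+c\bigr).\tag{5}$$
It preserves the sum of the two entries. If they differ by at most $4c$, the new entries differ by at most $2c$. Suppose $|v-v'|\le2$, and fold with $c=2^{-1},\dots,2^{-q}$ in turn. Each resulting entry is then within $2^{-q}$ of $(v+v')/2$.

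Round $\omega$ to a probability vector $\omega'\in2^{-d}\mathbb Z^k$ with $\|\omega-\omega'\|_1\le\eta$ and $d=O(\log(2k/\eta))$. This changes the average by at most $\eta/2$. Expanding the weights in binary writes $\omega'\cdot\xi$ as a sum of at most $k(d+1)$ terms, whose coefficients are powers of $1/2$ with sum $1$. While more than one term remains, the smallest coefficient occurs at least twice. We merge two such terms into their midpoint and double the coefficient. This expresses $\omega'\cdot\xi$ by a tree of midpoints of depth at most $d$.

Replace each midpoint by $q$ folds, where $d\,2^{-q}\le\eta/2$. By induction, the error at height $l$ is at most $l\,2^{-q}\le1/2$. In particular, the two arguments of each midpoint differ by at most $2$, as required. The total error is at most $\eta$. ∎

Fix an admissible function $f$ of $n_0$ variables. The problem $\mathrm{Min}(f)$ is to minimize $f(x_1,\dots,x_{n_0})$ over a given nonempty cone $S\subset\mathbb R^n$, where $n\ge n_0$ and the finite entries of $A^\pm$ are rational.

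We use SETH [9] through the following consequence: for no $\delta>0$ can satisfiability of CNF formulas in $N$ variables be decided in time $2^{(1-\delta)N}$ times a polynomial in the length of the formula.

**Theorem 5.2.** Let $f$ be a fixed admissible function of index $\kappa$.

1. If $\kappa\le1$, then $\mathrm{Min}(f)$ is solvable in polynomial time.
2. If $\kappa\ge2$, then $\mathrm{Min}(f)$ is NP-hard, even when a feasible solution is supplied.
3. If $\kappa\ge2$, a $(1+\varepsilon)$-approximate solution can be found in time $\varepsilon^{-(\kappa-1)}$ times a polynomial. Under SETH, $\kappa-1$ cannot be replaced by a smaller constant.

*Proof.* Let $q$ be a common denominator of the constraint coefficients. Scaling the variables by $q$ makes these coefficients integral and replaces $f$ by $qf(x/q)$, which is admissible with the same index. Unused variables do not affect the index either. Theorem 4.2 therefore gives the two algorithmic claims.

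Now let $\kappa\ge2$. Choose a rational point $x^\circ$ in the interior of an alcove on which the gradient $a$ has $\kappa$ positive entries, say $a_1,\dots,a_\kappa$. By (L1), there is a rational $\lambda\in(0,1]$ such that
$$f(x^\circ+\xi)=f(x^\circ)+a\cdot\xi\qquad\text{whenever }\max_j\xi_j-\min_j\xi_j\le\lambda .$$
Put
$$\alpha=\sum_{i\le\kappa}a_i=-\sum_{j>\kappa}a_j,\qquad w(\xi)=\frac1\alpha\sum_{i\le\kappa}a_i\xi_i .$$
These choices depend only on $f$.

*Encoding assignments.* Take a CNF formula in $N$ variables with nonempty clauses. Put $\ell=\lceil N/(\kappa-1)\rceil$, and name the variables $z_{i,l}$ with $i\in[\kappa-1]$ and $l\in[\ell]$. Set $u=\lambda/(\alpha2^{\ell+2})$ and define functions of $\xi$ by
$$s_{i,1}=\frac{\xi_i-\xi_\kappa}{\alpha},\qquad s_{i,l+1}=|s_{i,l}|-2^{\ell-l}u\quad(1\le l<\ell).$$
Give the literal $z_{i,l}$ the value $s_{i,l}$, and give its negation the value $-s_{i,l}$. Let
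$$\psi(\xi)=\max\Bigl(0,\ \min_{\text{clauses}}\ \max_{\text{literals of the clause}}\text{value}\Bigr).$$

If the formula is unsatisfiable, then $\psi=0$ everywhere. Indeed, the assignment that makes $z_{i,l}$ true exactly when $s_{i,l}>0$ falsifies some clause, and all literals of that clause have nonpositive value.

If the formula is satisfiable, let $\sigma_{i,l}\in\{\pm1\}$ encode a satisfying assignment, with $+1$ meaning true. Solve the recursion backwards by setting
$$s_{i,\ell}=\sigma_{i,\ell}u,\qquad s_{i,l}=\sigma_{i,l}\,(2^{\ell-l}u+s_{i,l+1}).$$
By induction, $u\le\sigma_{i,l}s_{i,l}\le(2^{\ell-l+1}-1)u$. The choice $\xi_\kappa=0$ and $\xi_i=\alpha s_{i,1}$ for $i<\kappa$ realizes these values, and it satisfies
$$\psi(\xi)\ge u,\qquad|\xi_i|\le\lambda/4\quad(i\le\kappa).\tag{6}$$

*The circuit.* Since $a_1,\dots,a_\kappa\ge1$, the functions $w$ and $w\pm s_{i,1}$ are convex combinations of $\xi_1,\dots,\xi_\kappa$. The fold (5) with $c=2^{\ell-l}u$ acts by
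$$(w+s_{i,l},\ w-s_{i,l})\longmapsto(w+s_{i,l+1},\ w-s_{i,l+1}).$$
Adding $w$ commutes with minima and maxima. Hence a min-max circuit of polynomial size computes $w+\psi$ from these convex combinations. Approximate each combination within $u/4$ by Lemma 5.1, and add $u/4$ to the output. By nonexpansiveness, the resulting circuit $\Gamma(\xi_1,\dots,\xi_\kappa)$ satisfies
$$w+\psi\le\Gamma\le w+\psi+u/2$$
whenever its inputs differ by at most $1$.

*The instance.* With $\xi_j=x_j-x_j^\circ$, impose
$$\xi_i\le\lambda+\xi_j\quad(i\ne j\text{ in }[n_0]),\qquad\xi_j\le\Gamma(\xi_1,\dots,\xi_\kappa)\quad(\kappa<j\le n_0).$$
This is a tropical linear system that can be constructed in polynomial time. The point $\xi=0$, together with its gate values, is feasible.

If the formula is unsatisfiable, every feasible point satisfies
$$a\cdot\xi\ge\alpha(w-\Gamma)\ge-\alpha u/2 ,$$
because $a_j\le0$ for $j>\kappa$. If it is satisfiable, extend the point in (6) by $\xi_j=w+u$ for $j>\kappa$. Since $|w|\le\lambda/4$ and $u\le\lambda/4$, this point is feasible, and it has $a\cdot\xi=-\alpha u$. Comparing the optimal value with $f(x^\circ)-\alpha u/2$ thus decides satisfiability. This proves NP-hardness.

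Finally, $E=e(x^\circ)$ is a positive constant because $a\ne0$. Put
$$\varepsilon=\frac{\alpha u}{2E}=\frac{\lambda}{2^{\ell+3}E}.$$
In the satisfiable case, a $(1+\varepsilon)$-approximate solution has excess at most $(1+\varepsilon)(E-\alpha u)<E-\alpha u/2$. Such a solution therefore decides satisfiability too. Since $1/\varepsilon=O(2^{N/(\kappa-1)})$, an algorithm with exponent $c<\kappa-1$ would do so in time $2^{cN/(\kappa-1)}$ times a polynomial. This contradicts SETH. ∎

**Example 5.3.** By Example 3.2(a), the objective of [16, Example 5.5] is NP-hard to minimize, and its optimal accuracy exponent under SETH is $1$. The proof of NP-hardness does not use (L3), so it also applies to $x_1+x_2-2x_3$. Setting $x_3=0$, we see that minimizing $x_1\otimes x_2$ over a tropical polyhedron is NP-hard. This is the tropical counterpart of Matsui's theorem [13].

**Remark 5.4.** An instance of (1) is *non-degenerate* [16] if every square submatrix of $\binom{C}{A^+\oplus A^-}$ with finite tropical determinant has a unique maximizing permutation. If $C$ itself has this property, both lower bounds hold for non-degenerate instances.

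To see this, scale the instance above to integers. In each row, $A^+$ and $A^-$ have disjoint supports. Number their finite entries, and change the $\nu$th entry by $\eta2^{-\nu}$, upwards in $A^+$ and downwards in $A^-$, where $0<\eta<1$. A nonempty signed sum of distinct perturbations is nonzero and has absolute value less than $1$. Two maximizing permutations of a submatrix must therefore agree on the constraint rows. They then agree on the remaining rows by the assumption on $C$.

The feasible set only grows, and its points violate the original rows by at most $\eta$. By Lemma 2.1, an $r$-approximate solution of the perturbed instance yields an $r/(1-m\eta)$-approximate solution of the original one. With $r=1+\varepsilon/2$ and $\eta=\varepsilon/(4m)$, where $\varepsilon\le1$, this ratio is at most $1+\varepsilon$.

### 5.2 Objective Functions Given by an Oracle

For general admissible functions, the dependence on $n$ in Theorem 4.2 is also unavoidable. No complexity assumption is needed here.

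**Theorem 5.5.** Let $1\le\beta<\kappa$, $N\ge2$ and $n=\kappa N+1$. A deterministic algorithm that achieves a ratio smaller than $\kappa/\beta$ for all admissible functions of index $\kappa$ in $n$ variables needs at least $4^{-\kappa}N^{\beta+1}-1$ evaluations in the worst case.

*Proof.* Use a variable $x_0$ and $\kappa$ disjoint blocks $I_1,\dots,I_\kappa$ of $N$ variables each, with the constraints
$$\bigoplus_{j\in I_l}x_j\ge1\otimes x_0\qquad(l\in[\kappa]).$$
For the rank function $\varphi$ of a matroid of rank $\kappa$ on $I=\bigcup_lI_l$, put
$$f_\varphi(x)=\int_0^\infty\varphi(\{j\in I:x_j-x_0>\theta\})\,d\theta .$$
This is the Lovász extension [11] of the set function that equals $\varphi(X)$ if $0\notin X$ and equals $0$ otherwise. That set function is submodular, because $\varphi$ is nondecreasing and submodular. Hence $f_\varphi$ is admissible, with $M=1$, $D=\kappa$ and $\tau=0$. Its gradients are the vectors $\chi_J-|J|\chi_{\{0\}}$ with $J$ independent, so its index is $\kappa$.

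For a set $Y$ containing one element of each block, consider
$$\varphi_0(X)=\min(|X|,\kappa),\qquad\varphi_Y(X)=\min(|X|,\ \kappa,\ \beta+|X\setminus Y|).$$
Both are rank functions of matroids of rank $\kappa$. The second matroid is a truncation of the direct sum of a uniform matroid on $Y$ and a free matroid. Every feasible $x$ has $f_{\varphi_0}(x)\ge\kappa$, whereas the feasible point $\chi_Y$ has $f_{\varphi_Y}(\chi_Y)=\beta$.

If $\varphi_Y(X)\ne\varphi_0(X)$, then $|X\cap Y|>\beta$ and $|X\setminus Y|<\kappa$, so $|X|<2\kappa$. Consequently, $f_{\varphi_Y}(x)=f_{\varphi_0}(x)$ unless $Y$ contains at least $\beta+1$ of the indices of the $2\kappa$ largest entries of $x$ in $I$, with ties broken by a fixed rule. For fixed $x$ and uniformly random $Y$, this has probability at most $4^\kappa N^{-\beta-1}$.

Suppose the algorithm makes $q$ evaluations on $f_{\varphi_0}$, where $(q+1)4^\kappa<N^{\beta+1}$. By the union bound, for some $Y$ the two functions agree at all queried points and at the output. On $f_{\varphi_Y}$, the algorithm then returns a point of value at least $\kappa$, although the optimum is at most $\beta$. ∎

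For fixed $\kappa$, the case $\beta=\kappa-1$ shows that every ratio below $\kappa/(\kappa-1)$ needs $\Omega(n^\kappa)$ evaluations. The theorem also shows that $O(n^c)$ evaluations, for an integer $1\le c<\kappa$, cannot give a ratio below $\kappa/c$. This matches Theorem 4.2 up to constant factors in the ratio and an additive constant in the exponent of $n$.

## 6 Conclusions

The index determines how hard it is to minimize an L-convex objective under tropical linear constraints. Unless $\mathrm P=\mathrm{NP}$, a fixed admissible objective is tractable exactly when its sublevel sets are tropically convex, and under SETH every other one has accuracy exponent exactly $\kappa-1$. The covering theorem and all lower bounds are independent of Theorem 2.2, which is used only to search each covering cone in polynomial time.

Theorem 5.5 concerns oracles. It remains open whether the factor $n^\kappa$ can be avoided when an objective of small index is given explicitly in the form (1).
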